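# Who meets and who chooses? A short proof of identification in a logit model of network formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can two snapshots of a network separate whom agents like from whom they meet? Alvarez, Pinto and Ponczek give conditions under which they can, for a sequential game observed in many independent groups, with an initial network of full support and a known or identified number of rounds. This note gives a shorter proof under weaker conditions. With logit shocks and potentials for both preferences and meetings, the one-round transition matrix is similar to a positive semidefinite matrix, so any of its powers determines it. In their parametric specification, with at least three agents and symmetric pair traits, each choice probability is then the unique solution of a monotone scalar equation. The coefficients follow under linear rank conditions. The proof needs no distinction between odd and even numbers of rounds, no approximation and no differentiation.

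## 1 Introduction

Friends may resemble each other because similar people prefer each other, or because they meet more often (Currarini, Jackson and Pin, 2009). The two explanations give different predictions about policies that regroup people. Alvarez, Pinto and Ponczek (2026), henceforth APP, study the distinction in a version of the sequential game of Mele (2017). One pair meets in each round, and the analyst sees many independent networks at two dates, $\tau_0$ rounds apart. The data reveal the power $\Pi^{\tau_0}$ of the one-round transition matrix $\Pi$.

APP's main result is that this power identifies the preference and meeting parameters of the specification they estimate. Their proof has two stages. Proposition 3.5 uses reversibility to recover $\Pi$ when $\tau_0$ is odd. When $\tau_0$ is even it recovers only $\Pi^2$, unless a determinant bound from Casanellas et al. (2023) holds. Proposition 3.6 then extracts the parameters, treating the denominator of the meeting probabilities as constant. Its odd case uses a Jacobian calculation, a nonlinearity condition and theorems of Rothenberg (1971). Its even case also differentiates two-round probabilities along a continuous instrument. I know of no other proof. (Results and assumptions with decimal numbers are APP's throughout.)

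**Overview of identification results.** This note replaces each stage by one observation.

The first is that an agent who is selected makes the same choice whether or not the link already exists. Under APP's assumptions of logit shocks and potentials, this makes $\Pi$ a sum of positive semidefinite matrices of rank one, up to a rescaling of rows. So $\Pi$ has no negative eigenvalue, and an even power loses no information (Proposition 2).

The second is that, in the parametric specification, changing one link leaves the meeting weights of all other pairs unchanged. With three or more agents, four entries of $\Pi$ then determine any given choice probability. If pair traits are symmetric, so that the first observation applies, the coefficients are identified under linear rank conditions alone (Proposition 3).

These two propositions contain APP's Propositions 3.5 and 3.6. Their proofs use only the spectral theorem for symmetric matrices and polynomial interpolation. For completeness, Propositions 1 and 4 treat APP's nonparametric exclusion restrictions; the main proof does not use them. I do not revisit APP's results for exactly two rounds without potentials, or their estimation method.

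**Related work.** The weights $\exp(Q-M)$ used below, the idea of taking a root through the spectrum, and the one-link networks used to isolate coefficients come from APP. The preference potential is Mele's. Positivity is a classical property of data augmentation and heat-bath samplers: see Liu, Wong and Kong (1994), Rudolf and Ullrich (2013), and Dyer, Greenhill and Ullrich (2014, Lemmas 1.2 and 3.1). Identity (6) below is a factorization of that kind. Uniqueness of the root is standard (Horn and Johnson, 2012, Section 7.2); Higham and Lin (2011) study stochastic roots in general, and Jia (2016) proves an analogue for reversible generators. The property of the meeting weights is Luce's (1959) independence of irrelevant alternatives. What this note adds is the recognition that APP's chain is such a sampler even when meetings depend on existing links, together with the scalar equation (7).

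**Structure of the paper.** Section 2 describes the game, Section 3 states the results and Section 4 draws conclusions. The main proofs are in Appendix A. Appendix B treats large-support instruments without potentials.

## 2 Setup

There are $N\ge2$ agents with covariates $X$, which do not change during the game. Dependence on the value $x$ of $X$ is usually suppressed. A network $g\in\mathcal G$ assigns a value $g_e\in\{0,1\}$ to each ordered pair $e=(i,j)$ of distinct agents. Write $g^e$ for $g$ with entry $e$ switched, and $O$ for the empty network.

Agent $i$ has utility $u_i(g)$. Her gain from the link $e=(i,j)$ is
$$U_e(g)=u_i([1,g_{-e}])-u_i([0,g_{-e}]),$$
where $[a,g_{-e}]$ is $g$ with entry $e$ set to $a$. In each round one pair $e=(i,j)$ is selected. Agent $i$ draws taste shocks $\epsilon(0),\epsilon(1)$ and sets $g_e=1$ exactly when $U_e(g)\ge\epsilon(0)-\epsilon(1)$.

The following two assumptions are maintained throughout.

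**Assumption 1 (Meetings).** At network $g$, pair $e$ is selected with a probability $\rho_e(g)>0$ that does not depend on the round.

**Assumption 2 (Shocks).** Shocks are drawn independently in each round, and independently of $X$. The difference $\epsilon(0)-\epsilon(1)$ has a known, continuous, strictly increasing distribution function $H$.

Let $F_e(g)\in(0,1)$ be the probability that the link is switched once $e$ is selected. It equals $H(U_e(g))$ if $g_e=0$ and $1-H(U_e(g))$ if $g_e=1$. Knowing $F_e(g)$ is therefore the same as knowing $U_e(g)$, and $F_e(g)+F_e(g^e)=1$. The network follows a Markov chain whose nonzero transition probabilities are
$$\Pi_{g,g^e}=\rho_e(g)F_e(g),\qquad \Pi_{gg}=\sum_e\rho_e(g)\bigl(1-F_e(g)\bigr).\tag{1}$$
In particular, with $w=g^e$ and $p=F_e(g)$,
$$\Pi_{gw}=\rho_e(g)\,p,\qquad \Pi_{wg}=\rho_e(w)\,(1-p).\tag{2}$$

## 3 Identification

### 3.1 The identification problem

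The analyst knows the joint law of $X$ and of the network at two dates $\tau_0\ge1$ rounds apart. As in APP, the first network has full support given $X$, so this law determines $\Pi(X)^{\tau_0}$ almost surely. An object is *identified* if it is the same in all models that satisfy the stated assumptions and generate this matrix.

Propositions 1 and 4 refer to particular covariate values. There I follow APP in taking $\Pi(x)^{\tau_0}$ as given at the support points of $X$. A value or sequence is *known* if its stated properties are imposed on every candidate model.

### 3.2 The number of rounds

Each round can switch any one link or leave the network unchanged. The largest number of links that can differ between the two dates is thus $\min\{\tau_0,N(N-1)\}$. This identifies $\tau_0$ under APP's bound $\tau_0\le N(N-1)$, which is their Claim 3.1. From now on, as in APP, $\tau_0$ is known or identified. The bound is not used again.

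### 3.3 Preferences and meeting probabilities

#### 3.3.1 Exclusion restrictions when one round is observed

System (2) has two equations and three unknowns. Each of APP's exclusion restrictions supplies the missing information.

**Proposition 1.** *Suppose that $\Pi(\cdot)$ is identified. Fix $x$, $g$, $e$ and $w=g^e$. Then $U_e(g)$, $\rho_e(g)$ and $\rho_e(w)$ are identified at $x$ under any one of the following restrictions.*

*(a) $\rho_e(g)=\rho_e(w)$ at $x$.*

*(b) At two known covariate values, $\rho_e(g)$ and $\rho_e(w)$ are as at $x$, while $U_e(g)$ differs between the two.*

*(c) Along a known sequence, $U_e(g)$ is as at $x$ and $\rho_e(g)\to1$.*

*(d) At a known $\tilde x$, $U_e(g)$ is as at $x$; and along a known sequence, $\rho_e(g)$ is as at $\tilde x$ and $F_e(g)\to1$.*

*Proof.* By (2), it suffices to find $p$ or $\rho_e(g)$. In (a), $\rho_e(g)=\Pi_{gw}+\Pi_{wg}$. In (b), the two values of $(\Pi_{gw},\Pi_{wg})$ are distinct points of the line $y/\rho_e(g)+z/\rho_e(w)=1$, so they determine its intercepts. In (c), $p=\lim\Pi_{gw}$. In (d), $\lim\Pi_{gw}$ is the value of $\rho_e(g)$ at $\tilde x$, and (2) at $\tilde x$ gives $p$. ∎

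These restrictions come from APP's Proposition 3.3 and Assumptions 3.3, 3.5 and 3.4(b), respectively, and the arguments are essentially theirs.

#### 3.3.2 Extending to any number of rounds

The next assumption collects APP's Assumptions 3.7–3.9.

**Assumption 3 (Logit shocks and potentials).** $H$ is the logistic distribution function. For each $x$ there are functions $Q,M:\mathcal G\to\mathbb R$ such that, for all $g$ and $e=(i,j)$,
$$u_i(g^e)-u_i(g)=Q(g^e)-Q(g),\qquad \log\rho_e(g^e)-\log\rho_e(g)=M(g^e)-M(g).$$

**Proposition 2.** *Under Assumptions 1–3, $\Pi(x)$ is identified from $\Pi(x)^{\tau_0}$, for every $x$ and every $\tau_0\ge1$.*

*Proof.* See Appendix A.1. ∎

All parts of APP's Proposition 3.5 follow, and its determinant condition can be dropped. Under Assumption 3, Proposition 1 therefore applies for every $\tau_0$, with no separate analysis of $\Pi^2$.

#### 3.3.3 Parametric forms

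Let $W_{ij}$ and $Z_{ij}$ be vectors of observed pair traits, and put $V_{ij}=(1,W_{ij}')'$. Define
$$d_{ij}=\beta_{ud}'V_{ij},\qquad m_{ij}=\beta_{ur}'V_{ij},\qquad v_{ij}=\beta_{un}'V_{ij},\qquad s_{ij}=\delta+\psi'Z_{ij}.$$
APP's utility has terms for direct links, mutual links, indirect links and popularity. With their restriction $\beta_{up}=\beta_{un}$, it reads $u_i(g)=\sum_{j\ne i}g_{ij}U_{ij}(g)$, where
$$U_{ij}(g)=d_{ij}+m_{ij}g_{ji}+\sum_{l\ne i,j}\bigl(v_{il}g_{jl}+v_{jl}g_{li}\bigr).\tag{3}$$
The right side involves no link sent by $i$, so it is indeed the gain defined in Section 2. Meetings follow a multinomial logit:
$$\rho_e(g)=\frac{\exp(\gamma'W_e+s_eg_e)}{D(g)},\qquad D(g)=\sum_f\exp(\gamma'W_f+s_fg_f).\tag{4}$$
Call the numerator the *weight* of pair $e$. Say that a random vector has *full rank* if no nontrivial linear combination of its entries vanishes almost surely.

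**Proposition 3.** *Let $N\ge3$, let $H$ be logistic, and let (3) and (4) hold with $W_{ij}=W_{ji}$. For every $\tau_0\ge1$ and every $x$, the matrix $\Pi(x)^{\tau_0}$ determines all gains $U_e(g)$ and all meeting probabilities $\rho_e(g)$ at $x$. Moreover:*

*(a) $\beta_{ud}$, $\beta_{ur}$ and $\beta_{un}$ are identified if $(1,W_e')$ has full rank for some pair $e$;*

*(b) $\delta$ and $\psi$ are identified if $(1,Z_e')$ has full rank for some pair $e$;*

*(c) $\gamma$ is identified if $W_e-W_f$ has full rank for some pairs $e,f$.*

*Proof.* See Appendix A.2. ∎

This contains APP's Proposition 3.6. Their condition (i), full rank of $(1,Z_e',W_e')$, implies the hypotheses of (a) and (b). The hypothesis of (c) follows from Condition I in their part (ii). It also follows from the eigenvalue bound in their part (iii), which gives full rank on an event of positive probability. Their nonlinearity, continuous variation and relevance conditions are not needed.

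The requirements of three agents and of symmetry are implicit in APP. With two agents, $\beta_{un}$ does not enter the model. Symmetry holds for the pairwise distances they use, and it is needed here only for the existence of $Q$, on which their proof also relies.

**Remark 1 (The meeting potential).** APP assume that $\sum_es_eg_e$, an approximate potential for (4), holds without error. No such assumption is needed, because (4) has the exact potential
$$M(g)=\sum_es_eg_e-\log D(g).\tag{5}$$
Taken literally, their assumption makes $D$ constant and forces every $s_e$ to vanish, a special case of Proposition 3. It can also be read as formally freezing the denominator in (4). Remark 3 in the appendix covers that reading.

**Remark 2 (The source of identification).** Proposition 3 allows $Z_e=W_e$, so it needs no excluded instrument. The separation comes from functional form: a pair's weight depends on no link but its own, and utility is linear in an agent's own links. An analyst who doubts these forms still needs restrictions like those in Propositions 1 and 4.

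## 4 Conclusion

With logit shocks and potentials for preferences and meetings, a gap of any known number of rounds identifies the same objects as a gap of one round. In APP's parametric specification, with three or more agents and symmetric pair traits, one round identifies all meeting probabilities and gains from links at each covariate value. These are statements about the population. They do not say how precisely the parameters can be estimated when the gap is long.

## References

Alvarez, L. A. F., C. C. X. Pinto and V. P. Ponczek (2026). Homophily in preferences or meetings? Identifying and estimating an iterative network formation model. arXiv:2201.06694, version of March 2026; first posted January 2022.

Casanellas, M., J. Fernández-Sánchez and J. Roca-Lacostena (2023). The embedding problem for Markov matrices. *Publicacions Matemàtiques* 67(1), 411–445.

Currarini, S., M. O. Jackson and P. Pin (2009). An economic model of friendship: Homophily, minorities, and segregation. *Econometrica* 77(4), 1003–1045.

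Dyer, M., C. Greenhill and M. Ullrich (2014). Structure and eigenvalues of heat-bath Markov chains. *Linear Algebra and its Applications* 454, 57–71. arXiv:1301.4055.

Higham, N. J. and L. Lin (2011). On $p$th roots of stochastic matrices. *Linear Algebra and its Applications* 435(3), 448–463.

Horn, R. A. and C. R. Johnson (2012). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Jia, C. (2016). A solution to the reversible embedding problem for finite Markov chains. arXiv:1605.03502.

Liu, J. S., W. H. Wong and A. Kong (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81(1), 27–40.

Luce, R. D. (1959). *Individual Choice Behavior*. Wiley.

Mele, A. (2017). A structural model of dense network formation. *Econometrica* 85(3), 825–850.

Rothenberg, T. J. (1971). Identification in parametric models. *Econometrica* 39(3), 577–591.

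Rudolf, D. and M. Ullrich (2013). Positivity of hit-and-run and related algorithms. *Electronic Communications in Probability* 18. arXiv:1212.4512.

## A Proofs of the main results

### A.1 Proof of Proposition 2

**Lemma 1.** *If $A$ and $B$ are diagonalizable with nonnegative eigenvalues, and $A^\tau=B^\tau$ for an integer $\tau\ge1$, then $A=B$.*

*Proof.* The map $\lambda\mapsto\lambda^\tau$ is injective on $[0,\infty)$. Hence some polynomial $r$ satisfies $r(\lambda^\tau)=\lambda$ for every eigenvalue $\lambda$ of $A$ or $B$. Then $A=r(A^\tau)=r(B^\tau)=B$. ∎

It remains to show that, in every model satisfying Assumptions 1–3, $\Pi$ is diagonalizable with nonnegative eigenvalues.

Call a set $S=\{g,g^e\}$ a *menu*. Let $b_S\in\mathbb R^{\mathcal G}$ be the probability vector that is proportional to $\exp Q$ on $S$ and zero elsewhere. With logit shocks, $b_S$ is the law of the next network when $e$ is selected at either element of $S$. So (1) says that
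$$\Pi_{gh}=\sum_e\rho_e(g)\,b_{\{g,g^e\}}(h).$$

Put $\pi=\exp(Q-M)$. By Assumption 3, $\rho_e\exp(-M)$ takes the same value at both elements of $S$. Hence $\pi\rho_e=c_Sb_S$ on $S$, for a constant $c_S>0$. Menus that do not contain $g$ have $b_S(g)=0$, so
$$\pi(g)\,\Pi_{gh}=\sum_Sc_S\,b_S(g)\,b_S(h).\tag{6}$$
With $P=\operatorname{diag}(\pi)$, the matrix $P\Pi=\sum_Sc_Sb_Sb_S'$ is therefore symmetric and positive semidefinite. So is $P^{-1/2}(P\Pi)P^{-1/2}=P^{1/2}\Pi P^{-1/2}$, which is similar to $\Pi$. ∎

### A.2 Proof of Proposition 3

*Step 1: the one-round matrix.* Let
$$Q(g)=\sum_{i\ne j}d_{ij}g_{ij}+\sum_{i<j}m_{ij}g_{ij}g_{ji}+\sum_{i,j,l\text{ distinct}}v_{il}g_{ij}g_{jl}.$$
Since $m$ and $v$ are symmetric, the coefficient of $g_{ij}$ in $Q$ is (3). Together with (5), this verifies Assumption 3. By Proposition 2, $\Pi(x)$ is identified.

*Step 2: choices and meetings.* Fix $g$ and $e=(i,j)$, and put $w=g^e$ and $p=F_e(g)$. Take a third agent $k$ and let $f=(i,k)$. The weight of $f$ is the same at $g$ and $w$. So is $F_f$, because $U_{ik}$ involves no link sent by $i$. Hence
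$$\kappa:=\frac{\Pi_{g,g^f}}{\Pi_{w,w^f}}=\frac{D(w)}{D(g)}$$
is identified.

The total weight of the pairs other than $e$ is also the same at $g$ and $w$. That is, $D(g)(1-\rho_e(g))=D(w)(1-\rho_e(w))$. By (2), this reads
$$1-\frac{\Pi_{gw}}{p}=\kappa\left(1-\frac{\Pi_{wg}}{1-p}\right).\tag{7}$$
On $(0,1)$, the left side is strictly increasing in $p$ and the right side is strictly decreasing. So (7) determines $p$, and with it $U_e(g)$ and $\rho_e(g)=\Pi_{gw}/p$.

*Step 3: coefficients.* Write $\operatorname{logit}t=\log(t/(1-t))$. For distinct $i,j,k$ and any pairs $e,f$, equations (3) and (4) give
$$\begin{aligned}
\beta_{ud}'V_{ij}&=U_{ij}(O),\\
\beta_{ur}'V_{ij}&=U_{ij}(O^{ji})-U_{ij}(O),\\
\beta_{un}'V_{ij}&=U_{ik}(O^{kj})-U_{ik}(O),\\
\delta+\psi'Z_e&=\operatorname{logit}\rho_e(O^e)-\operatorname{logit}\rho_e(O),\\
\gamma'(W_e-W_f)&=\log\rho_e(O)-\log\rho_f(O).
\end{aligned}\tag{8}$$
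By Step 2, two observationally equivalent models have the same right sides almost surely. The rank conditions in (a), (b) and (c) then force the corresponding coefficients to agree. ∎

**Remark 3 (A frozen denominator).** Suppose that $D(g)$ is formally replaced by $D(O)$ in (4), and that $\Pi$ is defined by (1). The $\rho_e(g)$ need no longer sum to one, so this is in general not a probability model. APP's conclusions still hold for it.

Appendix A.1 never uses the normalization of $\rho$, so $\Pi$ is identified. For $g_e=0$ we now have $\log(\Pi_{g,g^e}/\Pi_{g^e,g})=U_e(g)-s_e$. The first three lines of (8) then give $d_{ij}-s_{ij}$, $m_{ij}$ and $v_{ij}$. Write $d_e=\alpha+\eta'W_e$. Under APP's condition (i), this identifies $\eta$, $\psi$, $\beta_{ur}$, $\beta_{un}$ and $\alpha-\delta$. At the empty network,
$$\sum_e\frac{\Pi_{O,O^e}}{H(\alpha+\eta'W_e)}=\sum_e\rho_e(O)=1,$$
and the left side is strictly decreasing in $\alpha$. This gives $\alpha$, $\delta$ and every $\rho_e(O)$. Under the rank condition in (c), the last line of (8) gives $\gamma$.

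## B Identification without potentials

APP's Proposition B.1 replaces Assumption 3 by instruments with large support. Their idea is to confine the chain to two networks in the limit, which they carry out through case analyses of paths, inductions on $\tau_0$ and a derivative recursion. Lemma 1 replaces those calculations.

Fix $x$, $g$, $e$ and $w=g^e$. Call a sequence of covariate values *isolating* if $F_f(g)\to0$ and $F_f(w)\to0$ along it, for every $f\ne e$.

**Assumption 4 (Large support).** There are two known isolating sequences. Along the first, $\rho_e(g)$, $\rho_e(w)$ and $F_e(g)$ are as at $x$. Along the second, $\rho_e(g)$ is as at $x$ and $F_e(g)\to1$.

Parts (a) and (b) of APP's Assumption B.1 imply this for almost every $x$. Their part (c) is not needed.

**Proposition 4.** *Under Assumptions 1, 2 and 4, $U_e(g)$, $\rho_e(g)$ and $\rho_e(w)$ are identified at $x$, for every $\tau_0\ge1$.*

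*Proof.* Along either sequence, the block of $\Pi$ on $\{g,w\}$ converges to
$$K=\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix}.$$
With $p=F_e(g)$ and all quantities evaluated at $x$, we have $(a,b)=(\rho_e(g)p,\ \rho_e(w)(1-p))$ for the first sequence and $(a,b)=(\rho_e(g),0)$ for the second.

The probability of leaving $\{g,w\}$ in one round tends to zero, and hence so does the probability of leaving it within $\tau_0$ rounds. The corresponding block of $\Pi^{\tau_0}$ therefore converges to $K^{\tau_0}$, which is thus identified.

Since $0<a+b\le1$, the eigenvalues $1$ and $1-a-b$ of $K$ are distinct and nonnegative. By Lemma 1, $K$ is identified. The second sequence gives $\rho_e(g)$, and the first then gives $p$ and $\rho_e(w)$. ∎
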